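\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\He}{\mathrm{He}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TJ}{T_{\mathrm{JS}}}
\newcommand{\TO}{T_{\mathrm{OLS}}}
\allowdisplaybreaks

\title{Testing Heteroskedasticity with Few\\ Residual Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much heteroskedasticity can be detected in Gaussian linear regression when the number of covariates $p$ is close to the sample size $n$, with no sparsity assumption and an arbitrary unknown covariance matrix. The coefficient of variation test on least squares residuals needs $n-p\gg n^{3/4}$. We show that, for a fixed population $R^2$, the condition $n-p\to\infty$ is necessary and sufficient. We find the minimax separation rate, also when $R^2\to1$, and attain it with a tuning-free test that combines James--Stein and least squares residuals. When $p/n\to1$ and $R^2$ is fixed, this test is asymptotically maximin among invariant tests. Its power equals that of the coefficient of variation test applied to $(n-p)(1-R^2)^3$ directly observed errors.
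\end{abstract}

\section{Introduction}

Classical tests of heteroskedasticity, such as those of \citet{bp} and \citet{white}, are designed for a fixed number $p$ of covariates. For $p$ growing with the sample size $n$, \citet{ly} introduced the coefficient of variation test (CVT), which rejects when the squared OLS residuals are too dispersed. \citet{bpy} developed a null theory for fixed designs. In simulations, CVT loses most of its power as $p$ approaches $n$.

\citet{shinkyu} attributed this loss to the near singularity of the Gram matrix and proposed using Lasso residuals instead. The limit theorem for the resulting test requires sparse coefficients and a covariance matrix whose eigenvalues are bounded away from zero. The tests of \citet{sb} and \citet{zz} are also built on penalized fits.

This leaves a question. Is the loss of power a defect of CVT, or is it the price of assuming nothing about the coefficients and the covariance matrix? \citet{kk} found minimax rates for heteroskedasticity testing in one-dimensional nonparametric regression. For linear regression with $p$ close to $n$, we know of no lower bound, and of no test shown to be consistent without structural assumptions when $n-p$ grows slowly.

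We show that the answer depends on $R^2$. The effective sample size of CVT is $(n-p)(1-p/n)^3$, whereas that of the testing problem is of order
\[
(n-p)\{(1-p/n)+(1-R^2)\}^3 .
\]
Thus CVT has the optimal rate if $R^2$ may be arbitrarily close to one. For fixed $R^2$, however, heteroskedasticity can be detected as soon as $n-p\to\infty$, however slowly. We give a test that attains the optimal rate in all these cases without knowing $R^2$. We derive its exact null distribution and its local power against every bounded variance function, and we show in two regimes that its constant is also optimal.

Several ingredients are classical. We use the shrinkage estimator of \citet{js} and calibrate by rotation, as in \citet{langsrud}. Combining residuals with fitted values goes back to \citet{anscombe}. The lower bound uses the second moment method \citep[see][]{itv} and a diffuse prior on triangular transformations, in the spirit of \citet{gk}. It also uses the fact that a normal signal plus heteroskedastic noise can be exactly normal \citep{drvy,kleptsyn}, of which we construct an elementary instance. Identifying a likelihood ratio from its second moment follows \citet{janson}. The main new steps are an expansion of residual cumulants valid for every $n-p\ge2$, and a bound on the information in a random projection of a non-Gaussian sample.

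Section 2 defines the model and the statistic. Section 3 states the results, Section 4 compares the two tests numerically, and Section 5 concludes. All proofs are in the appendix.

\section{Model and Test Statistic}

We begin with notation. Products and powers of vectors are taken entrywise, and $\av{x}=n^{-1}\sum_i x_i$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the entrywise product of matrices. We write $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\He_j$ for the monic Hermite polynomials.

The model is
\begin{equation}\label{model}
Y_i=X_i^T\beta_0+\sigma(X_i)\xi_i,\qquad i=1,\ldots,n,
\end{equation}
with response vector $Y\in\mathbb R^n$ and design matrix $X\in\mathbb R^{n\times p}$. Throughout, $\kappa n\le p<n$ for a fixed $\kappa\in(0,1)$, and all parameters may depend on $n$. Put $\sigma_0^2=E\sigma(X_i)^2$ and
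\[
k=n-p,\qquad q=\frac kn,\qquad \eta=1-R^2=\frac{\sigma_0^2}{\Var(Y_i)},\qquad V=\frac{\Var\{\sigma(X_i)^2\}}{\sigma_0^4}.
\]
So $V$ is the squared coefficient of variation of the conditional variance, and the null hypothesis is $H_0:V=0$.

Let $M=I-X(X^TX)^{-1}X^T$. The OLS residuals, fitted values and $F$ statistic are
\[
e=MY,\qquad \hat Y=Y-e,\qquad F=\frac{\|\hat Y\|^2/p}{\|e\|^2/k}.
\]
The James--Stein fit $(1-1/F)\hat Y$ has residuals $\tilde e=e+\hat Y/F$. Set
\[
f=\sqrt n\,e/\|e\|,\qquad u=\sqrt n\,\tilde e/\|\tilde e\|,\qquad \hat r=\|e\|/\|\tilde e\|=\av{uf}.
\]
The centered CVT statistic is $\TO=\av{f^4}-3$. We propose
\begin{equation}\label{stat}
\TJ=\frac1n\sum_{i=1}^n u_i^3(2f_i-\hat r u_i)-3\hat r .
\end{equation}
Without shrinkage, $u=f$ and \eqref{stat} reduces to $\TO$.

The reason for this form is as follows. When $p$ is close to $n$, most of the $i$th error is absorbed into $\hat Y_i$, and shrinkage recovers part of it. Shrinkage also leaves some signal in the residual. If the error variance depends on that signal, the two can cancel in the kurtosis of $u$. In the vector $2f-\hat ru$ the leftover signal has the opposite sign, and this removes the interaction from \eqref{stat}.

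\section{Theoretical Results}

We make two assumptions.

\begin{as}
The $\xi_i$ are independent standard normal variables, independent of $X$. The function $\sigma$ is measurable and satisfies $0<\sigma(x)^2\le C_\sigma\sigma_0^2$ for a fixed $C_\sigma\ge2$.
\end{as}

The variance may depend on all $p$ covariates, and no smoothness is required.

\begin{as}
The $X_i$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite.
\end{as}

We place no bounds on the eigenvalues of $\Sigma$ and no restriction on $\beta_0$. The first result gives the null distribution.

\begin{thm}\label{null}
Suppose that Assumptions 1 and 2 and $H_0$ hold. Then
\[
\TJ=\hat r\,(\av{u^4}-3)+2\sqrt{1-\hat r^2}\,\av{u^3u'},
\]
where $(u,u')/\sqrt n$ is a uniformly distributed orthonormal pair in $\mathbb R^n$, independent of $\hat r$. Conditionally on $\hat r$, and uniformly in its value, $\sqrt n\,\TJ\xrightarrow{d}N(0,24)$.
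\end{thm}

We reject when $\TJ$ exceeds the upper $\alpha$ quantile of this conditional law, and call the procedure the shrinkage CVT (SCVT). It has level $\alpha$ in finite samples. The critical value $z_\alpha\sqrt{24/n}$ gives an asymptotically equivalent test.

To describe the power, define
\begin{equation}\label{N}
b=q+\frac{(1-q)^2\eta}{1-q\eta},\qquad N=kb^3,\qquad N_0=kq^3 .
\end{equation}
The quantity $b$ is symmetric in $q$ and $\eta$, and $\max(q,\eta)\le b\le\min(1,q+\eta)$.

\begin{thm}\label{power}
Suppose that Assumptions 1 and 2 hold and $n-p\to\infty$. Along every sequence of models,
\[
\sqrt n\,\TJ=3\sqrt N\,V\{1+o_p(1)\}+\zeta_n,
\]
where $\zeta_n=O_p(1)$, and $\zeta_n\xrightarrow{d}N(0,24)$ if $V\to0$. The same holds for $\TO$ with $N_0$ in place of $N$.
\end{thm}

The local power of SCVT is therefore $\Phi(\sqrt{3N/8}\,V-z_\alpha)$, whatever the shape of $\sigma$. This is the local power of the kurtosis test on $N$ observed errors. For CVT, $N_0=k^4/n^3$. If $k=O(n^{3/4})$, its power tends to $\alpha$ whenever $V\to0$, however slowly.

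Next we consider all possible tests. For a given $R^2$, let $\mathcal H_0$ be the set of homoskedastic models with that $R^2$. Let $\mathcal H_1(v)$ be the set of models satisfying Assumptions 1 and 2 with the same $R^2$ and $V\ge v$. The maximin power is
\[
\Pi_n(\alpha,v)=\sup\Big\{\inf_{\mathcal H_1(v)}E\phi:\ 0\le\phi\le1,\ \sup_{\mathcal H_0}E\phi\le\alpha\Big\}.
\]
A test is \emph{invariant} if it is unchanged when $X$ is replaced by $XA$ for any invertible $A$. Equivalently, it is a function of $(Y,M)$. Both CVT and SCVT are invariant. Let $\Pi_n^{\mathrm{inv}}$ be the maximin power among invariant tests.

\begin{thm}\label{lower}
Let $\kappa\le R^2<1$ and $v\to0$.
\begin{enumerate}
\item[(i)] If $\sqrt N\,v\to0$, then $\Pi_n(\alpha,v)\to\alpha$.
\item[(ii)] If $\sqrt N\,v=O(1)$ and $\alpha_n\to0$, then $\Pi_n(\alpha_n,v)\to0$.
\end{enumerate}
\end{thm}

By Theorems \ref{null}--\ref{lower}, both error probabilities can tend to zero if and only if $\sqrt N\,v\to\infty$. The minimax separation rate for $V$ is thus
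\begin{equation}\label{rate}
(n-p)^{-1/2}\{(1-p/n)+(1-R^2)\}^{-3/2}.
\end{equation}
A diagonal argument shows that every fixed $v>0$ is detectable if and only if $N\to\infty$. For fixed $R^2\in(0,1)$ this means $n-p\to\infty$. Uniformly over all $R^2<1$ it means $n-p\gg n^{3/4}$.

The last result identifies the constant on both sides of the transition $1-R^2\asymp1-p/n$.

\begin{thm}\label{sharp}
Let $\kappa\le R^2<1$, $p/n\to1$, $v\to0$ and $\sqrt{3N/8}\,v\to\mu\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\eta=o(q)$, then $\Pi_n(\alpha,v)\to\Phi(\mu-z_\alpha)$. Both CVT and SCVT attain this limit.
\item[(b)] If $q=o(\eta)$, then $\Pi_n^{\mathrm{inv}}(\alpha,v)\to\Phi(\mu-z_\alpha)$, and SCVT attains this limit. If also $R\to R_\infty$, then $\limsup\Pi_n(\alpha,v)\le\Phi(\mu/R_\infty-z_\alpha)$.
\end{enumerate}
\end{thm}

Case (b) includes every fixed $R^2\in(0,1)$, and there $N\sim(n-p)(1-R^2)^3$.

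For invariant tests, the lower bounds hold at each fixed $\Sigma$, including $\Sigma=I$. For general tests, the proof uses a covariate that is nearly collinear with the others. The bounds therefore do not exclude better rates under the sparsity or eigenvalue conditions of \citet{shinkyu}.

\section{Numerical Comparison}

Table \ref{tab} gives $N/N_0=(b/q)^3$. By Theorem \ref{power}, this is the factor by which CVT needs more observations than SCVT to reach the same local power, at given $p/n$ and $R^2$. The entries are computed from \eqref{N} and are not simulation results.

\begin{table}[h]
\centering
\caption{Asymptotic efficiency of SCVT relative to CVT.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$p/n$ & 0.5 & 0.7 & 0.9 & 0.99\\
\midrule
$R^2=0.5$ & 2.37 & 7.54 & 146 & $1.3\times10^5$\\
$R^2=0.8$ & 1.37 & 2.45 & 18.7 & $8.8\times10^3$\\
$R^2=0.95$ & 1.08 & 1.27 & 2.79 & 206\\
\bottomrule
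\end{tabular}
\end{table}

The formula for $N_0$ can also be compared with the Boston housing example of \citet{shinkyu}. There the studentized CVT statistic is 14, with 492 residual degrees of freedom. Scaling by $(n-p)^2$ predicts the values 8.9, 4.9, 2.1 and 0.5 after adding 100, 200, 300 and 400 irrelevant covariates. The reported rejection rates are 1, 0.973, 0.49 and 0.098. This comparison is informal, because those data are not Gaussian.

\section{Conclusion}

When $p$ is close to $n$, the low power of CVT is unavoidable in rate only if $1-R^2$ is at most of order $1-p/n$. Otherwise the fitted values carry most of the information about heteroskedasticity. SCVT uses this information without sparsity or tuning, and attains the minimax rate \eqref{rate}. We have not determined the optimal constant outside the regimes of Theorem \ref{sharp}, or for non-invariant tests in case (b) when $R_\infty<1$. The proofs rely on normality of both covariates and errors.

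\section*{Appendix}

Throughout, $n$ is large, and constants $c,C>0$ depend only on $\kappa$, $C_\sigma$ and the order of the moment being bounded. Define the symmetric four-linear form
\[
K(x,y,z,w)=\av{xyzw}-\av{xy}\av{zw}-\av{xz}\av{yw}-\av{xw}\av{yz},
\]
and write $K(x)=K(x,x,x,x)$. Then $\TO=K(f)$ and $\TJ=K(u,u,u,2f-\hat ru)$.

\begin{lem}\label{sphere}
(i) Let $P$ be a uniformly distributed projection of rank $j$ in $\mathbb R^l$, and let $y\neq0$ be fixed. Then
\[
Py=\vartheta y+\sqrt{\vartheta(1-\vartheta)}\,\|y\|\,\omega,
\]
where $\vartheta\sim\mathrm{Beta}(j/2,(l-j)/2)$ and $\omega$ is an independent uniform unit vector in $y^\perp$. Moreover $\|\vartheta-j/l\|_{L^m}\le C\sqrt j/l$.

(ii) Suppose that the joint law of $x_1,\ldots,x_4\in\mathbb R^n$ is invariant under common rotations, and that each $\av{x_j^2}$ is bounded in every $L^m$. Then the coordinates of the $x_j$ and the variable $\sqrt n\,K(x_1,\ldots,x_4)$ are bounded in every $L^m$.
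\end{lem}

\begin{proof}
For (i), take $\vartheta=\|Py\|^2/\|y\|^2$ and use invariance under rotations fixing $y$. The moment bound is standard for the beta law.

For (ii), polarization reduces the claim to a single vector. Its length and direction are independent, so it suffices to treat $g/\av{g^2}^{1/2}$ with $g\sim N(0,I_n)$. This vector is independent of $\av{g^2}$, and
\[
K(g)=\av{\He_4(g)}-3(\av{g^2}-1)^2
\]
is $O(n^{-1/2})$ in every $L^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{null}]
Under $H_0$, the rows of $(X,Y)$ are i.i.d.\ centered Gaussian vectors. So $(OX,OY)$ has the same law as $(X,Y)$ for every orthogonal $O$, and this map sends $(e,\hat Y)$ to $(Oe,O\hat Y)$. Define $u'$ by $f=\hat ru+\sqrt{1-\hat r^2}\,u'$. The pair $(u,u')/\sqrt n$ is orthonormal and rotates with the data, while $\hat r$ is unchanged. Hence the pair is uniform and independent of $\hat r$. Substitution in \eqref{stat} gives the stated formula.

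Realize the pair by applying Gram--Schmidt to independent $g,g'\sim N(0,I_n)$. By multilinearity,
\[
\av{u^4}-3=\av{\He_4(g)}+O_p(n^{-1}),\qquad
\av{u^3u'}=\av{\He_3(g)g'}+O_p(n^{-1}).
\]
The summands on the right are uncorrelated, with variances 24 and 6. Thus $\sqrt n(\av{u^4}-3,\,2\av{u^3u'})\xrightarrow{d}N(0,24I_2)$, which proves the theorem.
\end{proof}

For Theorem \ref{power}, invariance lets us take $\Sigma=I$ and $\Var(Y_i)=1$. Then
\begin{equation}\label{std}
Y=RZ+\sqrt\eta\,\varepsilon,\qquad \varepsilon_i=\sqrt{1+d_i}\,\xi_i,\qquad d_i=\sigma(X_i)^2/\sigma_0^2-1 .
\end{equation}
Here $Z=X\beta_0/\|\beta_0\|$, or any column of $X$ if $\beta_0=0$. We have $MZ=0$, $Ed_i=0$ and $Ed_i^2=V$. The difficulty is that $d$ and $M$ are both functions of $X$. The next lemma shows that the quadratic forms we need are as small as they would be under independence.

\begin{lem}\label{rows}
Let $g_i=g(X_i)$, where $Eg_1=0$ and $\|g_1\|_{L^4}\le1$. Let $Q$ be $M\circ M$ with its diagonal set to zero. Then
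\[
E\|Mg\|^2\le Ck,\qquad
E\Big(\sum_iM_{ii}g_i\Big)^2+E\,g^T(M\circ M)g\le Cnq^2,\qquad
E\|Qg\|^2\le Cq^2 .
\]
The first bound also holds when $Eg_1\ne0$.
\end{lem}

\begin{proof}
The projection $M$ is uniform of rank $k$, so Lemma \ref{sphere}(i) gives
\begin{equation}\label{entries}
\|M_{11}-q\|_{L^m}+\|M_{12}\|_{L^m}\le C\sqrt{q/n}\le Cq .
\end{equation}
Let $M_*$ be the leading $2\times2$ block of $M$. Let $\psi$ be a fixed polynomial in its entries, all of whose monomials have degree at least $j\in\{1,2\}$. We claim that
\begin{equation}\label{two}
|E\,\psi(M_*)g_1g_2|\le C_\psi\,q^j/n .
\end{equation}

Let $X_*$ consist of the first two rows of $X$. Put $S=\sum_{i\ge3}X_iX_i^T$ and $\Xi=X_*X_*^T/p$. We only use the lemma for $k\ge2$, and assume this, so that $S$ is invertible. The Woodbury identity gives $M_*=(I+X_*S^{-1}X_*^T)^{-1}$.

If $S$ is Wishart $W_p(m,I)$ and $A$ is a fixed $2\times p$ matrix of rank two, then $(AS^{-1}A^T)^{-1}\sim W_2(m-p+2,(AA^T)^{-1})$ \citep[Theorem 3.2.11]{muirhead}. Hence
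\[
M_*=I-(I+\Xi^{-1/2}\Omega\,\Xi^{-1/2})^{-1},
\]
where $p\Omega\sim W_2(k,I)$ is independent of $X_*$, and $\|\Omega\|$ is $O(q)$ in every $L^m$.

On $\{\|\Xi-I\|\le1/2\}$, the matrix $M_*$ and its first two derivatives in $\Xi$ are bounded by $C(\|\Omega\|+\|\Omega\|^2)$. So $\Psi(\Xi)=E[\psi(M_*)\mid X_*]$ and its first two derivatives are $O(q^j)$ there. The complementary event has probability at most $Ce^{-cp}$, and $\Psi$ is bounded. Therefore $\Psi(\Xi)$ differs from its linear Taylor polynomial at $I$ by $O(q^j/n)$ in $L^2$.

Since $Eg_1=0$, the constant term and the terms in $\Xi_{11}$ and $\Xi_{22}$ are orthogonal to $g_1g_2$. For the remaining term, Bessel's inequality gives $E\,\Xi_{12}g_1g_2=\|Eg_1X_1\|^2/p\le1/p$. This proves \eqref{two}.

Now expand each of the four quadratic forms. The terms in $g_i^2$ satisfy the stated bounds by \eqref{entries} and the Cauchy--Schwarz inequality. For the terms in $g_ig_j$ with $i\ne j$ in the first three forms, apply \eqref{two} to $M_{12}$, $M_{11}M_{22}$ and $M_{12}^2$.

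For the fourth form, condition on $(X_*,M_*)$. The vectors $(M_{i1})_{i\ge3}$ and $(M_{i2})_{i\ge3}$ are jointly rotation invariant in $\mathbb R^{n-2}$, with Gram matrix $H=M_*-M_*^2$. Thus
\[
E[(Q^2)_{12}\mid X_*,M_*]=E\Big[\sum_{i\ge3}M_{i1}^2M_{i2}^2\Bigm|X_*,M_*\Big]=\frac{H_{11}H_{22}+2H_{12}^2}{n},
\]
and \eqref{two} with $j=2$ gives the bound. The last assertion follows from $E\|M\mathbf 1\|^2=k$.
\end{proof}

For $\theta\in\mathbb R^3$, define
\[
B=\theta_2I+\theta_3M/\sqrt q,\qquad x_\theta=\theta_1Z+B\varepsilon,\qquad x^0_\theta=\theta_1Z+B\xi,\qquad \ell(\theta)=\theta_2+\theta_3\sqrt q .
\]

\begin{prop}\label{expand}
Let $k\ge2$ and $a=E\,d_1Z_1^2$. Every coefficient of the quartic form
\[
\theta\mapsto K(x_\theta)-K(x^0_\theta)-3V\ell(\theta)^4-6a\,\ell(\theta)^2\theta_1^2
\]
is $O_p(V^{1/8}n^{-1/2})$.
\end{prop}

\begin{proof}
A quartic form on $\mathbb R^3$ is determined by its values at finitely many points, so we fix $\theta$. Write $x=x_\theta^0$, $\ell=\ell(\theta)$ and $\delta=V^{1/4}$. Since $d_1$ is bounded, the squared $L^4$ norms of $d_1$, $d_1Z_1$ and $d_1Z_1^2$ are at most $C\delta$. Let $E_\xi$ denote expectation given $X$.

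\emph{Step 1: an exact decomposition.} Given $X$, regard $\mathcal K(\xi)=K(\theta_1Z+B\xi)$ as a polynomial in $\xi$. Let $\mathcal L=\frac12\sum_jd_j\partial_j^2$. Let $\Gamma$ be the linear map that multiplies $\prod_j\He_{\nu_j}(\xi_j)$ by $\prod_j(1+d_j)^{\nu_j/2}$. In one variable,
\[
e^{-d\partial^2/2}\He_m(z)=(1+d)^{m/2}\He_m(z/\sqrt{1+d}).
\]
Hence $\mathcal K(\varepsilon)=(\Gamma e^{\mathcal L}\mathcal K)(\xi)$, that is,
\begin{equation}\label{dec}
K(x_\theta)-K(x)=(\Gamma-I)\mathcal K+\Gamma\mathcal L\mathcal K+\tfrac12\mathcal L^2\mathcal K .
\end{equation}
On polynomials of degree at most four, $\Gamma$ is bounded in Gaussian $L^2$ and fixes constants. Also $\{\prod_j(1+d_j)^{\nu_j/2}-1\}^2\le C\sum_j\nu_jd_j^2$ for such degrees. By orthogonality,
\begin{equation}\label{first}
E_\xi\{(\Gamma-I)\mathcal K\}^2\le C\sum_jd_j^2E_\xi(\partial_j\mathcal K)^2=\frac{16C}{n^2}\sum_jd_j^2E_\xi(By)_j^2,
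\end{equation}
where $y=x^3-3\av{x^2}x$.

\emph{Step 2: the first term.} The law of $(X,\xi)$ is rotation invariant. By Lemma \ref{sphere}(ii), $y_1$ and $\av{y^2}$ are bounded in every $L^m$. We show that $\|(My)_1\|_{L^4}\le C\sqrt q$.

Let $f^0=\sqrt nM\xi/\|M\xi\|$, and let $\mathcal V$ be the span of $Z$, $\xi$ and $M\xi$. Given these three vectors, $M=f^0f^{0T}/n+M'$, where $M'$ is a uniform projection of rank $k-1$ in $\mathcal V^\perp$. The first part contributes $f^0_1K(x,x,x,f^0)$ to $(My)_1$. This is $O(n^{-1/2})$ in $L^4$ by Lemma \ref{sphere}(ii), and $n^{-1/2}\le\sqrt q$.

Let $y'$ be the projection of $y$ onto $\mathcal V^\perp$. Since $\mathcal V$ is a uniform three-dimensional subspace, the first coordinate vector has a projection onto it of length $O(n^{-1/2})$ in every $L^m$. So $y'_1$ is bounded in $L^4$. Lemma \ref{sphere}(i) now gives $\|(M'y')_1\|_{L^4}\le C(q+\sqrt q)$.

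Thus $\|(By)_1\|_{L^4}\le C$, and \eqref{first} has expectation at most $C\delta/n$.

\emph{Step 3: the other terms.} Let $A=B\,\diag(d)B$, and let $t$ be the vector with entries $A_{ii}-\mathrm{tr}(A)/n$. Differentiation gives
\begin{equation}\label{heat}
\mathcal L\mathcal K=6\av{tx^2}-\frac{12}{n^2}x^TAx,\qquad
\tfrac12\mathcal L^2\mathcal K=3\av{t^2}-\frac{6}{n^2}\|A\|_F^2 .
\end{equation}
We have $\|A\|_F^2=d^T(B^2\circ B^2)d$ and $0\preceq B^2\preceq C(I+M/q)$. The Schur product theorem, \eqref{entries} and Lemma \ref{rows} give
\begin{equation}\label{AF}
E\|A\|_F^2\le Cn\delta,\qquad E\|B(dZ)\|^2\le Cn\delta .
\end{equation}
Next, $A_{ii}=B_{ii}^2d_i+\theta_3^2(Qd)_i/q$, and $\|B_{ii}-\ell\|_{L^m}\le Cn^{-1/2}$ by \eqref{entries}. Lemma \ref{rows} and $E\av{d}^2=V/n$ therefore yield
\begin{equation}\label{tt}
E\av{(t-\ell^2d)^2}\le C\delta/n .
\end{equation}
Since $\av{d^2}=V+O_p(\sqrt{\delta/n})$, it follows that $\frac12\mathcal L^2\mathcal K=3V\ell^4+O_p(\sqrt{\delta/n})$.

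By \eqref{heat}--\eqref{tt} and the Cauchy--Schwarz inequality,
\[
E_\xi(\mathcal L\mathcal K-6\ell^2\av{dx^2})^2\le C\{\av{(t-\ell^2d)^2}+n^{-2}\|A\|_F^2\}\,E_\xi\av{x^4}=O_p(\delta/n).
\]
Given $X$, the variance of $\av{dx^2}$ is $n^{-2}\{2\|A\|_F^2+4\theta_1^2\|B(dZ)\|^2\}=O_p(\delta/n)$. Its conditional mean is
\[
\theta_1^2\av{dZ^2}+\theta_2^2\av{d}+(2\theta_2\theta_3\sqrt q+\theta_3^2)\frac1k\sum_iM_{ii}d_i=\theta_1^2a+O_p(\sqrt{\delta/n}),
\]
again by Lemma \ref{rows}. Hence $E_\xi(\mathcal L\mathcal K-6a\ell^2\theta_1^2)^2=O_p(\delta/n)$, and the same holds for $\Gamma\mathcal L\mathcal K$. Substitution in \eqref{dec} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Put $s^2=\varepsilon^TM\varepsilon/k$ and $\hat b=q+(1-q)/F$. Then $\|e\|^2=k\eta s^2$, $\|\tilde e\|^2=n\eta s^2\hat b$ and $\hat r^2=q/\hat b$. So $f=x_{\theta^f}$ and $u=x_{\theta^u}$, where
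\[
\theta^f=\Big(0,0,\frac1s\Big),\qquad
\theta^u=\frac1{s\sqrt{\hat b}}\Big(\frac R{F\sqrt\eta},\ \frac1F,\ \Big(1-\frac1F\Big)\sqrt q\Big).
\]

Given $X$, the variable $s^2$ has mean $1+k^{-1}\sum_iM_{ii}d_i$ and variance at most $C/k$. By Lemma \ref{rows}, $s\to1$ in probability. Also $\|\hat Y\|^2/n=1-q\eta+o_p(1)$, and $1-q\eta\ge\kappa$. Thus, with $F_0=(1-q\eta)/\{(1-q)\eta\}$, both $F/F_0$ and $\hat b/b$ tend to one in probability. Because $1/F_0\le\eta\le b$ and $q\le b$, the vectors $\theta^f$, $\theta^u$ and $\theta^w=2\theta^f-\hat r\theta^u$ are within $o_p(1)$ of bounded deterministic vectors that depend only on $q$ and $\eta$.

The following identities are exact:
\[
\ell(\theta^u)=\sqrt{\hat b}/s,\qquad \ell(\theta^w)=\hat r\,\ell(\theta^u),\qquad \theta_1^w=-\hat r\,\theta_1^u .
\]
Polarize Proposition \ref{expand} and evaluate it at $(\theta^u,\theta^u,\theta^u,\theta^w)$. The term involving $a$ is
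\[
3a\,\ell(\theta^u)\theta^u_1\{\ell(\theta^w)\theta_1^u+\ell(\theta^u)\theta_1^w\}=0 .
\]
Therefore
\[
\sqrt n\,\TJ=3V\sqrt{k\hat b^3}/s^4+\sqrt n\,K(x^0_{\theta^u},x^0_{\theta^u},x^0_{\theta^u},x^0_{\theta^w})+O_p(V^{1/8}).
\]

By Lemma \ref{sphere}(ii), the coefficients of $\theta\mapsto\sqrt nK(x^0_\theta)$ are $O_p(1)$. At a cost of $o_p(1)$, we may thus replace $\theta^u$ and $\theta^w$ in the middle term by their values for the homoskedastic response $RZ+\sqrt\eta\,\xi$. That term then becomes $\sqrt n\,\TJ$ for this response, and Theorem \ref{null} applies.

For $\TO$, evaluate Proposition \ref{expand} at $\theta^f$. The main term is $3Vq^2/s^4$, and the null term is handled in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Step 1: the alternative.} Let $\varphi_t$ be the $N(0,t)$ density, and put $h=2\sqrt v$ and $h'=h\eta/R^2$. Take independent $Z_i\sim N(0,1)$, $G_i\sim N(0,I_{p-1})$ and uniform variables $W_i$ on $[0,1]$. Set
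\[
d_i=h\,1\Big\{W_i\le\frac{\varphi_{1-h'}(Z_i)}{8\varphi_1(Z_i)}\Big\}-h\,1\Big\{W_i\ge\frac78\Big\},
\]
and define $\varepsilon$ and $Y$ by \eqref{std}. For small $v$ the two events are disjoint, and each has probability $1/8$. So $Ed_i=0$ and $Ed_i^2=v$. Let $\mathbb P_1$ be the resulting law of $(G,Z,\varepsilon)$, where $G$ has rows $G_i^T$. Let $\mathbb P_0$ be the law obtained with $d=0$.

To make $d_i$ a function of the covariates, replace $W_i$ by $2\Phi(|\nu^TG_i|)-1$ for a unit vector $\nu$. Let $\lambda_\nu$ be the likelihood ratio of one observation relative to $\mathbb P_1$. Given $(Z_i,\varepsilon_i)$, the variable $\lambda_\nu-1$ is an even, centered function of $\nu^TG_i$. Its Hermite expansion starts at degree two, so
\[
E_1\lambda_\nu\lambda_{\nu'}\le1+(\nu^T\nu')^2E_1(\lambda_\nu-1)^2 .
\]
The density of $\varepsilon_i$ given $Z_i$ is at least $\varphi_1/2$. Hence
\[
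E_1(\lambda_\nu-1)^2\le2E\int(\varphi_{1+d_i}-\varphi_1)^2/\varphi_1\le Cv .
\]
The mixture over uniform $\nu$ therefore has chi-square divergence from $\mathbb P_1$ at most $E\exp\{Cnv(\nu^T\nu')^2\}-1\le Cv$, because $p\ge\kappa n$. Its total variation distance from $\mathbb P_1$ tends to zero.

\emph{Step 2: reduction to a random projection.} For $\gamma\in\mathbb R^{p-1}$, take
\[
X=(G,\ Z+G\gamma),\qquad \beta_0=R\,(-\gamma^T,1)^T .
\]
Then $X\beta_0=RZ$. The model with $d=0$ lies in $\mathcal H_0$, and the model indexed by $\nu$ lies in $\mathcal H_1(v)$.

Let $P$ be the projection onto the orthogonal complement of the columns of $G$. Under both $\mathbb P_0$ and $\mathbb P_1$, it is uniform of rank $k+1$ and independent of $(Z,\varepsilon)$. Draw $\gamma\sim N(0,t^2I)$. For a level $\alpha$ test $\phi$, define
\[
\phi'=E_\gamma\,\phi\big((G,PZ+G\gamma),Y\big).
\]
Replacing $PZ$ by $Z$ here amounts to translating $\gamma$, which has a vanishing effect as $t\to\infty$. For $t$ large enough, Step 1 thus gives
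\begin{equation}\label{red}
E_0\phi'\le\alpha+o(1),\qquad \inf_{\mathcal H_1(v)}E\phi\le E_1\phi'+o(1).
\end{equation}
If $\phi$ is invariant, then $\phi'=\phi$.

Put $U=\sqrt\eta Z-R\varepsilon=(Z-RY)/\sqrt\eta$. Then $\phi'$ is a function of $(G,Y,PU)$. Let $L$ be the likelihood ratio of these data. Since
\begin{equation}\label{cs}
E_1\phi'\le E_0\phi'+\{E_0\phi'\,(E_0L^2-1)\}^{1/2},
\end{equation}
it remains to bound $E_0L^2$.

\emph{Step 3: one observation.} Under $\mathbb P_0$, the pair $(Y_i,U_i)$ is standard normal. Let $1+\Delta$ be its density ratio under $\mathbb P_1$. The density of $(Z_i,\varepsilon_i)$ under $\mathbb P_1$ is
\[
\varphi_1\otimes\varphi_1+\tfrac18\{\varphi_{1-h'}\otimes(\varphi_{1+h}-\varphi_1)+\varphi_1\otimes(\varphi_{1-h}-\varphi_1)\}.
\]
Consequently $E_0[\Delta\,e^{sY_i+tU_i-(s^2+t^2)/2}]=H(\sqrt\eta\,s,t)$, where
\[
H(x,t)=\tfrac18(e^{A_1-A_2}-1)(1-e^{-A_1}),\qquad A_1=\tfrac h2(x-Rt)^2,\qquad A_2=\tfrac h2(x+\eta t/R)^2 .
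\]
Writing $H=\sum c_{ij}x^it^j$, we obtain
\begin{equation}\label{herm}
\Delta(y,z)=\sum_{i,j}c_{ij}\,\eta^{i/2}\He_i(y)\He_j(z).
\end{equation}
We have $H(x,0)=0$, and $H$ vanishes to order four at the origin. So $c_{ij}=0$ unless $j\ge1$ and $i+j\ge4$. In particular, $Y_i$ is exactly normal under $\mathbb P_1$. For complex arguments $|H|\le\exp\{Ch(|x|^2+|t|^2)\}$, and Cauchy's estimates give
\begin{equation}\label{cauchy}
|c_{ij}|\sqrt{i!\,j!}\le(Ch)^{(i+j)/2}.
\end{equation}

Let $(U_1,U_1')$ be centered normal and independent of $Y_1\sim N(0,1)$, with variances $1+\tau$ and covariance $\rho$, where $|\tau|\le\rho\le1$. The exponential generating function of $E\,\He_j(U_1)\He_{j'}(U_1')$ is $\exp\{\tau(s^2+t^2)/2+\rho st\}$. Its coefficients are dominated by those of $\exp\{\rho(s+t)^2/2\}$, so
\[
|E\,\He_j(U_1)\He_{j'}(U_1')|\le\sqrt{j!\,j'!}\,(2\rho)^{(j+j')/2}.
\]
For small $h$, the series \eqref{herm} therefore converges in $L^2$ under this law too. Summing with \eqref{cauchy}, we find that $J_1=E\Delta(Y_1,U_1)$ and $J_2=E\Delta(Y_1,U_1)\Delta(Y_1,U_1')$ satisfy
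\begin{equation}\label{J}
|J_1|\le Cv\tau^2,\qquad |J_2|\le Cv^2\rho(\rho+\eta)^3 .
\end{equation}
For $J_1$ we used $E\,\He_{2j}(U_1)=(2j-1)!!\,\tau^j$.

\emph{Step 4: the second moment.} Under $\mathbb P_0$, let $U'=PU+(I-P)\tilde U$, where $\tilde U$ is an independent copy of $U$. Then
\[
E_0L^2=E\prod_{i=1}^n\{1+\Delta(Y_i,U_i)\}\{1+\Delta(Y_i,U'_i)\}.
\]
Put $U^\pm=(U\pm U')/\sqrt2$. Given $P$, these are independent $N(0,I\pm P)$ vectors. Their joint law is rotation invariant, so it is determined by the following three independent quantities:
\begin{itemize}
\item the squared length of $U^-$, which is $\chi^2_{p-1}$;
\item the component of $U^+$ along $U^-$, which is $N(0,1)$;
\item the squared length of the rest of $U^+$, which is $2\chi^2_{k+1}+\chi^2_{p-2}$.
\end{itemize}

We compare this law with a mixture of product laws. Draw independent
\[
q_1\sim\mathrm{Beta}\Big(\frac{k+1}2,\frac{p-1}2\Big),\qquad q_2\sim\mathrm{Beta}\Big(\frac{k+1}2,\frac{p-2}2\Big),
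\]
and then independent $U^-\sim N(0,(1-q_1)I)$ and $U^+\sim N(0,(1+q_2)I)$. The first and third quantities become $(1-q_1)\chi^2_n$ and $(1+q_2)\chi^2_{n-1}$. By the beta--gamma identity, these have the same laws as before. The second becomes $N(0,1+q_2)$, and $\varphi_1\le\sqrt{1+q_2}\,\varphi_{1+q_2}$.

Given $(q_1,q_2)$, the pairs $(U_i,U_i')$ are i.i.d.\ as in Step 3, with $\tau=(q_2-q_1)/2$ and $\rho=(q_1+q_2)/2$. The integrand is nonnegative, so
\begin{equation}\label{second}
E_0L^2\le E\big[\sqrt{1+q_2}\,\exp(2nJ_1+nJ_2)\big].
\end{equation}

Each $\sqrt{q_j}$ is distributed as the length of $k+1$ coordinates of a uniform unit vector. By concentration on the sphere,
\[
D=n\sum_{j=1}^2\big(\sqrt{q_j}-\sqrt{(k+1)/n}\big)^2
\]
satisfies $Ee^{cD}\le C$. Moreover $n\tau^2\le2D$ and $\rho\le4q+D/n$. The function $\rho\mapsto\rho(\rho+\eta)^3$ is increasing and Lipschitz on bounded intervals of $[0,\infty)$. So \eqref{J} gives
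\begin{equation}\label{dom}
2nJ_1+nJ_2\le CNv^2+CvD .
\end{equation}
Using $\sqrt{1+q_2}\le e^\rho$ and Jensen's inequality, we obtain $\log E_0L^2\le C(Nv^2+v+q)$.

Revealing all of $U$ gives a second bound, $\log E_0L^2\le nE_0\Delta^2\le Cnv^2\le CNv^2/q^4$. Since $\min(q,x/q^4)\le x^{1/5}$, the two bounds together yield
\[
\log E_0L^2\le C\{Nv^2+(Nv^2)^{1/5}+v\}.
\]
Both assertions now follow from \eqref{red} and \eqref{cs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Here $k\ge N\to\infty$, and $N_0\sim N$ in case (a). The claims of attainment follow from Theorems \ref{null} and \ref{power}. For the upper bounds, we keep the notation of the previous proof and pass to a subsequence on which $R\to R_\infty$. Put $\mu'=\mu/R_\infty$. In case (a), $R_\infty=1$.

\emph{Step 1: the limit of the second moment.} The quartic part of $H$ is $A_1(A_1-A_2)/8$, so
\[
c_{04}=v(R^4-\eta^2)/8,\qquad c_{31}=-v/(4R).
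\]
In probability, $\rho/q\to1$ and $\tau/q\to0$. By \eqref{cauchy}, the terms of degree above four are negligible. Hence
\[
nJ_2=n\sum_{i+j=4}i!\,j!\,c_{ij}^2\eta^iq^j+o_p(1).
\]
The term $(i,j)=(0,4)$ dominates in case (a), where $N\sim nq^4$. The term $(3,1)$ dominates in case (b), where $N\sim k\eta^3$. In both cases $nJ_2\to\mu'^2$, while $nJ_1$ and $q_2$ tend to zero in probability. The bound \eqref{dom} gives uniform integrability in \eqref{second}, so $\limsup E_0L^2\le e^{\mu'^2}$.

\emph{Step 2: a statistic with shift $\mu'$.} We exhibit a function $S$ of $(G,Y,PU)$ with limit $N(0,1)$ under $\mathbb P_0$ and $N(\mu',1)$ under $\mathbb P_1$. In case (a), take $S=\sqrt{n/24}\,\TJ$, and use Theorem \ref{power} with the total variation bound in Step 1 of the previous proof.

In case (b), let $y=\He_3(Y)$ and $S=-y^TPU/\sqrt{6k}$. Under both laws, $\av{U^2}\to1$, $\av{y^2}\to6$ and $\av{yU}=Ey_1U_1+O_p(n^{-1/2})$. The mean $Ey_1U_1$ is zero under $\mathbb P_0$ and $6c_{31}\eta^{3/2}$ under $\mathbb P_1$. By Lemma \ref{sphere}(i) applied to $PU$, the statistic $S$ is $-\sqrt{k/6}\,Ey_1U_1$ plus an asymptotically standard normal term. This gives the stated limits.

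\emph{Step 3: all tests.} Let $\zeta\sim N(0,1)$ and $\psi_B(s)=\min(e^{\mu's-\mu'^2/2},B)$. Expanding the square and using Steps 1 and 2,
\begin{equation}\label{lan}
\limsup E_0\{L-\psi_B(S)\}^2\le E\{e^{\mu'\zeta-\mu'^2/2}-\psi_B(\zeta)\}^2 .
\end{equation}
The right side tends to zero as $B\to\infty$.

Let $\psi\ge0$ be bounded, continuous and nondecreasing, and let $S'$ have null limit $N(0,1)$. The inequality $\phi'\psi(S')\le\phi'\psi(z_\alpha)+\{\psi(S')-\psi(z_\alpha)\}_+$ gives
\begin{equation}\label{np}
\limsup E_0\phi'\psi(S')\le E[\psi(\zeta)1\{\zeta>z_\alpha\}].
\end{equation}
Take $\psi=\psi_B$ and $S'=S$. By \eqref{red} and \eqref{lan}, $\limsup\Pi_n(\alpha,v)\le\Phi(\mu'-z_\alpha)$. This proves (a) and the last claim of (b).

\emph{Step 4: invariant tests in case (b).} We work under $\mathbb P_0$. Write $P=M+\omega\omega^T$ with $\omega=PZ/\|PZ\|$. Then $MU=-RMY/\sqrt\eta$ and $\omega^TU=\sqrt k\{\sqrt\eta+o_p(1)\}$. So
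\[
S=S_1-\{\sqrt\eta+o_p(1)\}\,y^T\omega/\sqrt6,
\]
where $S_1$ is a function of $(Y,M)$.

The unit vector $\omega$ lies in $\ker M$. Its component along $\hat Y$ is $O_p(\sqrt q)$, because $|\omega^T\hat Y|\le\|PY\|$. Given $(Y,M)$, the direction of its remaining part is uniform in the $(p-1)$-dimensional space $\ker M\cap\hat Y^\perp$, by rotation invariance. By Lemma \ref{sphere}(ii),
\[
\av{y\hat Y}=K(Y,Y,Y,\hat Y)+3(\av{Y^2}-1)\av{Y\hat Y}=O_p(n^{-1/2}).
\]
Also $\|My\|^2\le\|Py\|^2=O_p(k)$. The projection of $y$ onto $\ker M\cap\hat Y^\perp$ therefore has squared length $6n\{1+o_p(1)\}$. It follows that
\[
S=S_1+\sqrt\eta\,S_2+o_p(1),
\]
where $S_2$ is independent of $(Y,M)$ and has limit $N(0,1)$. By characteristic functions, $S_1/R_\infty$ also has limit $N(0,1)$.

An invariant $\phi'$ is a function of $(Y,M)$. Since $\psi_B$ is bounded and Lipschitz, $E_0\phi'\psi_B(S)=E_0\phi'\bar\psi(S_1/R_\infty)+o(1)$, where
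\[
\bar\psi(s)=E\,\psi_B\big(R_\infty s+\sqrt{1-R_\infty^2}\,\zeta\big)\le e^{\mu s-\mu^2/2}.
\]
Apply \eqref{np} to $\bar\psi$ and let $B\to\infty$. This gives $\limsup\Pi_n^{\mathrm{inv}}(\alpha,v)\le\Phi(\mu-z_\alpha)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Anscombe(1961)]{anscombe} Anscombe, F. J. (1961). Examination of residuals. \emph{Proc. Fourth Berkeley Symp.}, 1, 1--36.
\bibitem[Bai et~al.(2016)]{bpy} Bai, Z., Pan, G., and Yin, Y. (2016). Homoscedasticity tests for both low and high-dimensional fixed design regressions. arXiv:1603.03830.
\bibitem[Breusch and Pagan(1979)]{bp} Breusch, T. S. and Pagan, A. R. (1979). A simple test for heteroscedasticity and random coefficient variation. \emph{Econometrica}, 47, 1287--1294.
\bibitem[de~Meyer et~al.(2002)]{drvy} de Meyer, B., Roynette, B., Vallois, P., and Yor, M. (2002). On independent times and positions for Brownian motions. \emph{Rev. Mat. Iberoamericana}, 18, 541--586.
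\bibitem[Giri and Kiefer(1964)]{gk} Giri, N. and Kiefer, J. (1964). Local and asymptotic minimax properties of multivariate tests. \emph{Ann. Math. Statist.}, 35, 21--35.
\bibitem[Ingster et~al.(2010)]{itv} Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Statist.}, 4, 1476--1526.
\bibitem[James and Stein(1961)]{js} James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.}, 1, 361--379.
\bibitem[Janson(1995)]{janson} Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.}, 4, 369--405.
\bibitem[Kleptsyn and Kurtzmann(2015)]{kleptsyn} Kleptsyn, V. and Kurtzmann, A. (2015). A counterexample to the Cantelli conjecture through the Skorokhod embedding problem. \emph{Ann. Probab.}, 43, 2250--2281.
\bibitem[Kotekal and Kundu(2023)]{kk} Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.
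\bibitem[Langsrud(2005)]{langsrud} Langsrud, \O. (2005). Rotation tests. \emph{Stat. Comput.}, 15, 53--60.
\bibitem[Li and Yao(2019)]{ly} Li, Z. and Yao, J. (2019). Testing for heteroscedasticity in high-dimensional regressions. \emph{Econometrics and Statistics}, 9, 122--139.
\bibitem[Muirhead(1982)]{muirhead} Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem[Shah and B\"uhlmann(2018)]{sb} Shah, R. D. and B\"uhlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. \emph{J. R. Stat. Soc. B}, 80, 113--135.
\bibitem[Shinkyu(2022)]{shinkyu} Shinkyu, A. (2022). Testing heteroskedasticity in high-dimensional linear regression. arXiv:2210.17339.
\bibitem[White(1980)]{white} White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica}, 48, 817--838.
\bibitem[Zhou and Zou(2023)]{zz} Zhou, J. and Zou, H. (2023). High-dimensional Newey--Powell test via approximate message passing. arXiv:2311.05056.
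\end{thebibliography}

\end{document}
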